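# The Capacity of Linear Associative Memory with Multiple Correct Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear associative memory scores key–answer pairs by a bilinear form in random $d$-dimensional embeddings. Its exact capacity was recently found for one-to-one associations. When a key has several correct answers, successful retrieval has several inequivalent meanings, and the corresponding capacities have remained open. In this paper, we determine them in two settings. First, for any relation whose degrees are at most $d^{\kappa}$ with $\kappa<1$, we give the sharp threshold for ranking all correct pairs first, whether within rows, within columns, in both directions or globally, and with prescribed margins. Second, suppose that each of $m$ keys has $k$ correct answers of its own among $l$ candidates, and that any one of them may be returned. This problem is non-convex. We prove that its critical load $\alpha=2m\log l/d^2$ is the root in $[1,\infty)$ of $(1+\log\alpha)/\alpha=1-\log k/\log l$.

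## 1 Introduction

A linear associative memory stores a relation in a matrix $W$, and gives a key $x$ and a candidate answer $v$ the score $x^\top Wv$. The model goes back to Kohonen (1972). It is now a standard abstraction of factual recall in transformers (Cabannes et al., 2024; Nichani et al., 2025), and the same kind of score is used in embedding-based retrieval.

Many relations are not one-to-one: an author has several books, and an image has several captions. One may then ask that each key rank all its answers first, that retrieval also work from answers back to keys, or that a single threshold separate true pairs from false ones. One may also ask only that the top answer be correct. Each requirement defines a different capacity.

Sharp results are available for one-to-one relations. Nichani et al. (2025) showed that $n$ associations can be stored when $d^2\ge n\,\mathrm{polylog}(n)$. Barnfield et al. (2026) and Giorlandino et al. (2026) independently predicted the threshold $d^2=2n\log n$ for Gaussian embeddings. The former proved it, and the latter also studied rank constraints. For a single threshold unit with independent inputs and rare positives, the capacity is also known (Gardner, 1988; Donoho & Tanner, 2009; Baldi & Vershynin, 2021). Those results do not apply to the strongly dependent features $x_iv_j^\top$. General relations have been studied when the embeddings can be chosen freely (Weller et al., 2025; Bangachev et al., 2026), in which case the dimensions needed for row-wise and global separation differ by at most one. To our knowledge, no sharp threshold was known for a bilinear memory with random embeddings and multiple correct answers per key.

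In this paper, we prove two such thresholds.

- **All correct answers.** Each correct pair costs $2\log(1/\pi)$ parameters, where $\pi$ is the density of the sparsest row, column or matrix in which it must be ranked first. Storage is possible when the total cost is below $d^2$ and impossible when it is above. The relation may be irregular and need not be random. The identity relation recovers the theorem of Barnfield et al. (2026).
- **One correct answer.** Here the memory can choose which answer to store, and the additive law fails. We find the exact gain from this choice when the answer sets are disjoint. For instance, giving each of $m$ keys $m$ answers of its own leaves the success rate of guessing at $1/m$, yet multiplies the capacity by about $2.68$.

From Barnfield et al. (2026) we take the idea of repairing a Hebbian memory on reserved coordinates. Their converse, like our Theorem 2, uses a dual certificate. Our Theorem 3 combines planting (Achlioptas & Coja-Oghlan, 2008) with a soft-covering estimate in the style of Hayashi (2006). A related selection problem appears in sparse regression codes (Venkataramanan et al., 2014).

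Section 2 sets up the model and tools. Section 3 proves the thresholds, Section 4 gives examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

The keys $x_1,\dots,x_m$ and answers $v_1,\dots,v_l$ are independent $N(0,I_d)$ vectors, and form the rows of $X$ and $V$. A deterministic matrix $Y\in\{0,1\}^{m\times l}$ marks the *relevant* pairs, and $\Omega\neq\emptyset$ is its support. Its row sums are $k_i$ and its column sums are $k'_j$. A memory $W\in\mathbb R^{d\times d}$ may depend on $X,V,Y$. Its score matrix is $F=XWV^\top$.

We let $d\to\infty$ with $d\le m,l\le d^A$ for a constant $A$, and write $L=\log d$. Positive constants $c,C$ may depend on fixed parameters and change between occurrences. We write $a\approx b$ if $|a-b|=O(d^{-c})$ uniformly in all indices. "Whp" means with probability tending to one. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $[\![\cdot]\!]$ is an indicator. Whp all embeddings have norm at most $2\sqrt d$.

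### 2.2 Retrieval Criteria

A *block* is a row, a column or the whole matrix, provided that it contains a relevant entry. These are the three *types* of block. The *margin* of $F$ on a block is its smallest relevant score minus its largest irrelevant score. Row and column margins are the label-wise and instance-wise margins of Wu & Zhou (2017), and the next definition extends their notion of effectiveness.

**Definition 1.** Let $\mathcal T$ be a nonempty set of types, and let $\gamma$ assign a nonnegative number to each of them. Write $\gamma_b$ for the number assigned to the type of block $b$. A memory is **$(\mathcal T,\gamma)$-effective** if its margin exceeds $\gamma_b\|W\|_F$ on every block $b$ whose type is in $\mathcal T$.

**Definition 2.** A memory is **top-1 correct** if in each row some relevant score exceeds all irrelevant scores.

### 2.3 Gaussian Tools

Put $\varphi(y)=y-1-\log y$ for $y\ge1$, and $\varphi(y)=0$ for $y<1$. This function is nondecreasing and 1-Lipschitz. Facts F1–F4 are standard; see Vershynin (2018).

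- **F1.** For a fixed matrix $M$ and standard Gaussian $g$, we have $\big|\|Mg\|-\|M\|_F\big|\le(1+u)\|M\|$ except with probability $2e^{-u^2/2}$. An $n\times p$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt p+u$ except with probability $e^{-u^2/2}$.
- **F2.** For fixed $a\in\mathbb R^m$, whp $\|\sum_i a_i(x_ix_i^\top-I)\|\le C(\sqrt d\|a\|+d\|a\|_\infty)$. By symmetrization and contraction, $\mathbb E\sup_{\|z\|=1}\big|\sum_ia_i(|\langle z,x_i\rangle|-\sqrt{2/\pi})\big|\le4\sqrt d\|a\|$.
- **F3.** $\Pr[\chi^2_n\ge yn]\le e^{-n\varphi(y)/2}$.
- **F4 (Slepian).** For centered jointly Gaussian variables of unit variance, the probability that all are at most $t$ does not decrease when the correlations increase.
- **F5 (Talagrand, 1996).** If the law of $Z$ has Kullback–Leibler divergence $\mathcal K$ from the standard Gaussian law, then $Z$ can be coupled with a standard Gaussian $Z'$ so that $\mathbb E\|Z-Z'\|^2\le2\mathcal K$.

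In the rest of this subsection, $X$ and $V$ have $p$ columns, where $cd\le p\le d$. The estimates fail with probability below any prescribed power of $1/d$, so they hold for all indices at once.

Fix $r\in\mathbb R^l\setminus\{0\}$ and put $w=V^\top r/\|r\|$. The component of $Vw/\|w\|$ orthogonal to $r$ is standard Gaussian in $r^\perp$. Adding $g_0r/\|r\|$, with an independent $g_0\sim N(0,1)$, gives a standard Gaussian $g\in\mathbb R^l$ such that
$$\frac{VV^\top r}{p}=\frac{\|w\|^2-g_0\|w\|}{p}\,r+\frac{\|r\|\|w\|}{p}\,g.\tag{1}$$
Since $\|w\|=\sqrt p+O(\sqrt L)$ and $|g_0|,\|g\|_\infty=O(\sqrt L)$, it follows that
$$\|VV^\top r/p-r\|_\infty\le C\|r\|\sqrt{L/d}.\tag{2}$$

**Lemma 1.** *Let $R\in\mathbb R^{m\times l}$ be fixed, with $\|R\|_F\le Cd$, $\|R\|\le d^{1-c}$, and all row and column norms at most $d^{1/2-c}$. Define its Hebbian memory $W=X^\top RV/p^2$, and put $s=\|R\|_F/p$. There is a random matrix $G$, each row of which is standard Gaussian, such that whp*

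*(a) $\|W\|_F\approx s$;*

*(b) $\langle W^\top x_i,W^\top x_{i'}\rangle\approx s^2[\![i=i']\!]$;*

*(c) $x_i^\top Wv_j\approx R_{ij}+sG_{ij}$.*

*The same holds with rows and columns exchanged, with a different $G$.*

*Proof.* (a) Apply F1 to $V$ and then to $X$. This gives $\|X^\top RV\|_F=(1+O(\sqrt{L/d}))\,p\|R\|_F$.

(b) Let $z$ be $x_i$ or $x_i+x_{i'}$, and condition on $x_i,x_{i'}$. Rows $i,i'$ of $R$ contribute a vector of norm $O(d^{1-c})\|z\|$ to $R^\top Xz$. The other entries of $Xz/\|z\|$ are independent standard Gaussians. By F1,
$$\|R^\top Xz\|=\|z\|\big(\|R\|_F+O(d^{1-c})\big).\tag{3}$$
Applying F1 to $V$ gives $\|W^\top z\|\approx s\|z\|/\sqrt p$. Polarization proves (b).

(c) Row $i$ of the scores is $VV^\top r_i/p$, where $r_i=R^\top Xx_i/p$. Inequality (2), applied to $X$ and the columns of $R$, gives $(r_i)_j\approx R_{ij}$. Equation (3) gives $\|r_i\|/\sqrt p\approx s$. Now condition on $X$ and apply (1). ∎

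## 3 Theoretical Results

We first define the quantity that governs effectiveness.

**Definition 3.** A block $b$ with $|b|$ entries, $n_b$ of them relevant, has **level** $\tau_b=\sqrt{2\log(|b|/n_b)}$. The **height** $h_e$ of $e\in\Omega$ is the maximum of $\tau_b+\gamma_b$ over the blocks $b\ni e$ with type in $\mathcal T$. The **cost** is
$$\mathcal C=\sum_{e\in\Omega}h_e^2.$$

### 3.1 Retrieving All Correct Answers

In this subsection, we assume that $k_i,k'_j\le d^\kappa$ for a constant $\kappa\in(0,1)$, and that $\gamma_b\le A\sqrt L$. Then $\tau_b^2\ge2(1-\kappa)L$, and all levels and heights are of order $\sqrt L$. Fix $\varepsilon\in(0,1)$.

**Theorem 1.** *If $\mathcal C\le(1-\varepsilon)d^2$, then whp a $(\mathcal T,\gamma)$-effective memory exists and can be computed in polynomial time.*

*Proof.* Take a small constant $\eta>0$. On the first $p=\lceil(1-\eta)d\rceil$ coordinates, form the Hebbian memory of the matrix with entries $(1+\eta)h_e$ on $\Omega$ and zero elsewhere. This matrix has operator norm $O(d^\kappa\sqrt L)$, and row and column norms $O(\sqrt{d^\kappa L})$. Thus Lemma 1 applies, with $s\le1-2\eta$ if $\eta$ is small. Call the resulting scores $F^1$.

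For $e\notin\Omega$, let $u_e$ be the smallest level of a block containing $e$ with type in $\mathcal T$, or $+\infty$ if there is none. Define the residual
$$R_e=\big((1+\eta/2)h_e-F^1_e\big)_+\quad(e\in\Omega),\qquad R_e=-(F^1_e-u_e)_+\quad(e\notin\Omega).$$
Whp all its entries are $O(\sqrt L)$.

On the event of Lemma 1, a nonzero relevant entry requires $G_e<-\eta h_e/3$, which has probability at most $d^{-c}$. A nonzero irrelevant entry requires $G_e>(1+\eta)u_e$, which has probability at most $d^{-c}\sum_{b\ni e}n_b/|b|$. These probabilities add up to at most $4d^{-c}|\Omega|$. By Markov's inequality, whp $\|R\|\le\|R\|_F\le d^{1-c}$.

Within row $i$, the events for $G_e$ are independent, and the probabilities for irrelevant entries add up to at most $k_i+2|\Omega|/m\le3d^\kappa$. By Chernoff's bound, whp every row of $R$ has $O(d^\kappa)$ nonzero entries. The column version of Lemma 1 gives the same bound for columns.

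The remaining $d-p$ coordinates are independent of $R$. Form the Hebbian memory of $R$ on them. By Lemma 1, it has Frobenius norm $o(1)$ and scores $R_e+o(1)$. The block-diagonal sum of the two memories therefore has Frobenius norm below one. Its relevant scores are at least $(1+\eta/2)h_e-o(1)$, and its irrelevant scores are at most $u_e+o(1)$. Hence it is effective. ∎

**Theorem 2.** *If $\mathcal C\ge(1+\varepsilon)d^2$, then whp no $(\mathcal T,\gamma)$-effective memory exists.*

*Proof.* We show that an effective memory must correlate with a certain Hebbian memory, and that this correlation raises irrelevant scores more than relevant ones.

**(a) Setup.** Enlarging $d$ can only help, since $W$ can be padded with zeros. We may therefore assume $\mathcal C/d^2\to1+\varepsilon$. Then $|\Omega|\ge cd^2/L$, so $m,l\ge cd^{2-\kappa}/L$, and the standing assumptions still hold.

Fix a small $\eta>0$ and put $\delta=\eta(1-\kappa)/2$. Let $I_0$ be the $\lceil md^{-\delta}\rceil$ rows of smallest degree, and $J_0$ the $\lceil ld^{-\delta}\rceil$ columns of smallest degree. Both sets have size at least $d^{1+c}$, and together they meet $O(d^{-\delta}|\Omega|)$ relevant entries. Let $H$ equal $h_e$ on the other relevant entries and zero elsewhere. Put
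$$s=\|H\|_F/d\to\sqrt{1+\varepsilon},\qquad W_0=X^\top HV/(sd^2).$$
By Lemma 1, $\|W_0\|_F\approx1$ and $\langle W_0^\top x_i,W_0^\top x_{i'}\rangle\approx[\![i=i']\!]$. Also, $W_0$ does not depend on the keys in $I_0$ or the answers in $J_0$.

Assign each nonzero entry of $H$ to a block attaining its height. Let $\mu_b$ be the sum of the heights assigned to $b$, and put
$$\Lambda=\sum_b\mu_b\tau_b,\qquad\Gamma=\sum_b\mu_b\gamma_b,\qquad\text{so that}\quad\Lambda+\Gamma=s^2d^2.$$
For $\|W\|_F=1$, let $t_b$ be the largest irrelevant score in $b$. Put $\Theta=\sum_b\mu_bt_b$ and $\rho=\langle W_0,W\rangle$. If $W$ is effective, then
$$sd^2\rho=\sum_eH_eF_e\ge\Theta+\Gamma.\tag{4}$$

We bound $\Theta$ from below one type at a time, uniformly in $W$. For the row type, let $\mu_i,\tau_i$ be the mass and level of row $i$. For the whole matrix $b$, let $\mu_i=\mu_b/m$ and $\tau_i=\tau_b$. Rows with $\mu_i=0$ are omitted. In both cases
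$$\mu_i\le C\sqrt L\;l\,e^{-\tau_i^2/2}\le C\sqrt L\,d^\kappa,\qquad\bar\mu:=\sum_i\mu_i\le Cd^2.\tag{5}$$
The column type is symmetric to the row type, with $I_0$ in place of $J_0$.

**(b) A crude bound.** Whp, for every row $i$ and unit vector $z$, some irrelevant $j$ has $\langle z,v_j\rangle\ge1/2$. Indeed, for fixed $i$ and $z$, all these products are below $1$ with probability at most $e^{-cl}$, while a $1/(4\sqrt d)$-net of the sphere has $e^{O(dL)}$ points. Hence the largest irrelevant score of row $i$ is at least $\|W^\top x_i\|/2$. In particular, $t_b\ge0$.

Let $s_a$ and $u_a$ be the singular values and left singular vectors of $W$. Jensen's inequality gives $\|W^\top x\|\ge\sum_as_a^2|\langle u_a,x\rangle|$. By F2 and (5), whp
$$\sum_i\mu_i\|W^\top x_i\|\ge\sqrt{2/\pi}\,\bar\mu-d^{2-c}.$$
Since $\sum_b\mu_b\ge cd^2/\sqrt L$, summing over types gives
$$\Theta\ge cd^2/\sqrt L.\tag{6}$$

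**(c) A certificate.** Put $z_i=W_0^\top x_i/\|W_0^\top x_i\|$ and $\beta_i=(1-\eta)\tau_i$. For $g\sim N(0,1)$, put $q_i=\Pr[g>\beta_i]$ and $\bar\beta_i=\mathbb E[g\mid g>\beta_i]\in[\beta_i,C\sqrt L]$. Let $l_i\ge|J_0|/2$ be the number of $j\in J_0$ with $Y_{ij}=0$. Define
$$w_{ij}=\frac{\mu_i}{l_iq_i}[\![\,j\in J_0,\ Y_{ij}=0,\ \langle z_i,v_j\rangle>\beta_i\,]\!],\qquad M=\sum_{i,j}w_{ij}x_iv_j^\top.$$
The Gaussian tail satisfies $q_i\ge d^{2\delta}e^{-\tau_i^2/2}$. Thus (5) gives $\mu_i/(l_iq_i)\le d^{-c}$.

Condition on $X$ and on the answers outside $J_0$. The terms of $M$ for different $j$ are then independent, and
$$\mathbb EM=\Big(\sum_i\frac{\mu_i\bar\beta_i}{\|W_0^\top x_i\|}x_ix_i^\top\Big)W_0.$$
By F2, (5) and $\|W_0^\top x_i\|\approx1$, this is within $d^{2-c}$ of $(\sum_i\mu_i\bar\beta_i)W_0$ in Frobenius norm.

For $i\ne i'$, the variables $\langle z_i,v_j\rangle$ and $\langle z_{i'},v_j\rangle$ have correlation $O(d^{-c})$. On $[-L,L]^2$ their joint density is $1+o(1)$ times the product density, and the mass outside is $o(q_iq_{i'})$. So both exceed their thresholds with probability at most $2q_iq_{i'}$. Therefore
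$$\sum_j\mathbb E\|w_{\cdot j}\|^2\le d^{-c}\bar\mu,\qquad\sum_j\mathbb E\|w_{\cdot j}\|_1^2\le d^{-c}\bar\mu+8\bar\mu^2/|J_0|.\tag{7}$$

By F1 and a union bound, whp every $\lceil d/L\rceil$ rows of $X$ have operator norm $O(\sqrt d)$. Sort the entries of any $w\in\mathbb R^m$ by magnitude and split them into groups of this size. This gives
$$\|X^\top w\|\le C\big(\sqrt d\,\|w\|+\sqrt L\,\|w\|_1\big).$$
The events $\|v_j\|>2\sqrt d$ contribute exponentially little to the variance of $M$. Hence, by (7) and $|J_0|\ge d^{1+c}$,
$$\mathbb E\|M-\mathbb EM\|_F^2\le Cd\sum_j\mathbb E\big(d\|w_{\cdot j}\|^2+L\|w_{\cdot j}\|_1^2\big)+o(1)\le d^{4-c}.$$
So whp
$$\Big\|M-\Big(\sum_i\mu_i\bar\beta_i\Big)W_0\Big\|_F\le d^{2-c}.\tag{8}$$

Moreover, whp the weights in each block $b$ of the type under consideration sum to at most $(1+\eta)\mu_b$. For rows, this is Chernoff's bound, because $l_iq_i\ge d^c$. For the whole matrix, it is Chebyshev's inequality with (7), because a nonzero $\mu_b$ is at least one. Since $t_b\ge0$, the value $\langle M,W\rangle=\sum w_{ij}F_{ij}$ is at most $1+\eta$ times this type's contribution to $\Theta$.

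**(d) Conclusion.** Suppose that $W$ is effective and $\|W\|_F=1$. By (4) and (6), $c/\sqrt L\le\rho\le1+o(1)$. Summing the bounds of (c) over types gives
$$(1+\eta)\Theta\ge(1-\eta)\Lambda\rho-O(d^{2-c}).$$
Substituting into (4) yields
$$sd^2\rho\ge\frac{1-\eta}{1+\eta}\,s^2d^2\rho-O(d^{2-c}).$$
Hence $s\le(1+\eta)/(1-\eta)+o(1)$, which is false for small $\eta$. ∎

The degree exponent cannot be raised above one. Suppose that a row has $3d$ relevant and at least $3d$ irrelevant entries. A positive margin would put $3d$ independent Gaussian differences in an open halfspace, which whp is impossible (Cover, 1965). Yet this row costs only $O(dL)$.

### 3.2 Retrieving One Correct Answer

In this subsection, every row has exactly $k$ relevant entries and every column has at most one. We no longer require $k\le d^\kappa$. Assume that
$$\frac{2m\log l}{d^2}\to\alpha\in(0,\infty),\qquad\frac{\log k}{\log l}\to\theta\in[0,1).$$
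In particular, $m$ is of order $d^2/L$. The function $\varphi(y)/y$ increases strictly from $0$ to $1$ on $[1,\infty)$. Let $\alpha_*(\theta)\ge1$ be the solution of $\varphi(y)=\theta y$ there, that is,
$$\frac{1+\log\alpha_*}{\alpha_*}=1-\theta.$$

A *selection* $\sigma$ chooses one relevant answer $\sigma(i)$ for every key. There are $k^m$ selections, all injective. We write $V_\sigma$ for the matrix with rows $v_{\sigma(i)}$, and $Y_\sigma$ for the matrix with entries $[\![j=\sigma(i)]\!]$.

**Theorem 3.** *If $\alpha<\alpha_*(\theta)$, then whp a top-1 correct memory exists.*

*Proof.* Choose a small $\eta>0$ with $\alpha'=\alpha/(1-2\eta)^2<\alpha_*$. If $\alpha'<1$, put $a=1$. Otherwise $\theta>0$, and we choose $a>\alpha'$ with $\varphi(a)<\theta\alpha'$.

Let $p=\lfloor(1-2\eta)d\rfloor$ and $p'=\lfloor\eta d\rfloor$. We use disjoint groups of coordinates $X_1,X_2$ of the keys, of widths $p,p'$, and $V_1,V_2,V_3$ of the answers, of widths $p,p',p'$.

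**(a) A planted instance.** Draw a uniform selection $\sigma$ and an independent standard Gaussian $V'\in\mathbb R^{l\times p}$. Obtain $\widetilde V$ from $V'$ by replacing the selected rows with
$$\widetilde V_\sigma=\big(I+(\sqrt a-1)X_1X_1^\top/m\big)V'_\sigma.$$
Let $W_1=X_1^\top V'_\sigma/(p\sqrt m)$. This is the Hebbian memory of $(p/\sqrt m)Y_\sigma$ on $(X_1,V')$, with $s=1$. By F1, whp $\|X_1\|\le(1+o(1))\sqrt m$ and $\|W_1\|\le C/\sqrt d$.

We have $\widetilde V_\sigma=V'_\sigma+(\sqrt a-1)(p/\sqrt m)X_1W_1$. By parts (b) and (c) of Lemma 1, the scores $\widetilde F=X_1W_1\widetilde V^\top$ satisfy
$$\widetilde F_{ij}\approx\sqrt a\,\frac p{\sqrt m}\,[\![j=\sigma(i)]\!]+G_{ij}.$$
Put $\tau=\sqrt{2\log l}$. Since $a>\alpha'$, we have $\sqrt a\,p/\sqrt m\ge(1+3\zeta)\tau$ for a constant $\zeta>0$. A row has $G_{i\sigma(i)}<-\zeta\tau$ or $\max_jG_{ij}>(1+\zeta)\tau$ with probability at most $d^{-c}$. Thus whp the selected score leads by at least $1$ in all but $d^{2-c}$ rows, and all scores are $O(\sqrt L)$.

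**(b) The planted law is close to Gaussian.** Condition on an $X_1$ with $\|X_1\|^2\le(1+o(1))m$ and squared row norms at most $(1+o(1))p$. We claim that the divergence $\mathcal K$ of $\widetilde V$ from the standard Gaussian law is at most $d^{2-c}$. This is trivial if $a=1$, so assume $a>1$.

Given $\sigma$, the columns of $\widetilde V_\sigma$ are independent $N(0,I+K)$ vectors, where
$$0\preceq K\preceq(a-1+o(1))X_1X_1^\top/m.$$
For $S\subseteq[m]$, let $\ell_S$ be the likelihood ratio of the rows of $\widetilde V_\sigma$ indexed by $S$ against standard Gaussian rows. With $\sigma'$ an independent uniform selection,
$$\mathcal K=\mathbb E\log\mathbb E_{\sigma'}\,\ell_{[m]}(\widetilde V_{\sigma'}).$$

The selections $\sigma$ and $\sigma'$ agree exactly on $S$ with probability at most $k^{-|S|}$. Because the answer sets are disjoint, the other rows of $\widetilde V_{\sigma'}$ are standard Gaussian given $(\sigma,\widetilde V_\sigma)$. Integrating them out turns $\ell_{[m]}$ into $\ell_S$. For $u\in(0,1]$, Jensen's inequality and subadditivity of $y\mapsto y^u$ now give
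$$\mathcal K\le\mathbb E\log\sum_Sk^{-|S|}\ell_S\le\frac1u\log\sum_Sk^{-u|S|}\,\mathbb E\ell_S^u.\tag{9}$$

Let $\lambda_r$ be the eigenvalues of the principal submatrix $K_S$. They lie in $[0,a-1+o(1)]$, and their sum is at most $(a-1+o(1))|S|p/m$. For small $u$, a Gaussian integral under the planted law gives
$$\log\mathbb E\ell_S^u=\frac p2\sum_rf_u(\lambda_r),\qquad f_u(\lambda)=-u\log(1+\lambda)-\log(1-u\lambda).$$
The function $f_u$ is convex and nonnegative, and $f_u(0)=0$. Therefore
$$\log\mathbb E\ell_S^u\le\big(f_u(a-1)+o(1)\big)\frac{|S|p^2}{2m}=\Big(\frac{f_u(a-1)}{\theta\alpha'}+o(1)\Big)|S|\log k.$$
As $u\to0$, we have $f_u(a-1)/u\to\varphi(a)<\theta\alpha'$. For a small fixed $u$, each summand on the right of (9) is thus at most $k^{-c|S|}$. So $\mathcal K\le(m/u)\log(1+k^{-c})\le d^{2-c}$, as claimed.

**(c) Transfer to the true embeddings.** By F5, conditionally on $X_1$, we can couple the planted instance with the true matrix $V_1$ so that whp $\|\widetilde V-V_1\|_F^2\le d^{2-c}$. The matrices $X_2,V_2,V_3$ remain independent of all these variables.

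Put $D=X_1W_1(\widetilde V-V_1)^\top$. By the norm bounds in (a), its rows satisfy
$$\max_i\|D_{i\cdot}\|\le d^{1-c},\qquad\sum_i\|D_{i\cdot}\|^2\le md^{1-c}.$$
Let $W_2=W_1(\widetilde V-V_1)^\top V_2/p'$. The scores
$$F'=X_1W_1V_1^\top+X_1W_2V_2^\top=\widetilde F+D\big(V_2V_2^\top/p'-I\big)$$
are realized on the true embeddings. By (2), they differ from $\widetilde F$ in row $i$ by at most $e_i=C\|D_{i\cdot}\|\sqrt{L/d}$ in each entry. Here $\max_ie_i\le d^{1/2-c}$ and $\sum_ie_i^2\le d^{2-c}$.

**(d) Repair.** Let
$$b_i=\Big(1+\max_{j\ne\sigma(i)}F'_{ij}-F'_{i\sigma(i)}\Big)_+.$$
By (a), $b_i\le2e_i$ except in $d^{2-c}$ rows, where $b_i\le2e_i+C\sqrt L$. Hence $R=\mathrm{diag}(b)Y_\sigma$ meets the conditions of Lemma 1, with $\|R\|_F\le d^{1-c}$. Adding its Hebbian memory on $(X_2,V_3)$ changes the scores by $R_{ij}+o(1)$. Every selected score now leads its row by at least $1-o(1)$. ∎

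The converse must exclude all $k^m$ selections at once, including those favored by a low-rank part of $W$. We treat that part as a shortlist. It is unlikely to rank the selected answer highly, and the rest of $W$ must overcome every answer that it ranks higher.

**Theorem 4.** *If $\alpha>\alpha_*(\theta)$, then whp no top-1 correct memory exists.*

*Proof.* Fix a small $\eta>0$, and put $\xi=d^{-B}$ for a large constant $B$.

**(a) Splitting the memory.** For $W\neq0$, let $W_{\le r}$ consist of its first $r$ singular components, and let $W_{>r}=W-W_{\le r}$. Call a nonzero matrix $Q$ *flat* if $\|Q\|^2\le d^{-1/2}\|Q\|_F^2$. Put $r_0=\lceil d^{3/4}\rceil$, and take the first $r\in[1,r_0]$ for which $W_{>r}$ is flat.

If there is none, take $r=r_0$ and call $W$ *degenerate*. In that case
$$\|W_{>r}\|_F^2/\|W\|_F^2\le(1-d^{-1/2})^{r_0-1},$$
which is smaller than every power of $1/d$.

Let $P_W$ be $W_{\le r}$ scaled to unit Frobenius norm. For nondegenerate $W$, let $Q_W$ be $W_{>r}$ scaled likewise.

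Round the two orthonormal frames and the singular values of $P_W$ to fixed $(\xi/d)$-nets of the sets they range over. This gives a *head*: a matrix $P$ with $\|P\|_F=1$, together with $r$-dimensional subspaces $\mathcal U,\mathcal V$ containing its column and row spaces. There are $e^{O(d^{7/4}L)}$ heads.

Next project $Q_W$ onto $\mathcal U^\perp$ on the left and $\mathcal V^\perp$ on the right, and renormalize. This moves it by $O(\xi/d)$. Round the result to a $(\xi/d)$-net of the matrices with column space in $\mathcal U^\perp$, row space in $\mathcal V^\perp$, unit Frobenius norm, and squared operator norm at most $2d^{-1/2}$. Call the resulting $Q$ the *tail*. For degenerate $W$, choose any tail. Each head has $e^{O(d^2L)}$ tails.

Write $a_{ij}=x_i^\top Pv_j$ and $b_{ij}=x_i^\top Qv_j$. These are within $4d\xi$ of the scores of $P_W$ and, in the nondegenerate case, $Q_W$.

**(b) Few rows and columns are exceptional.** We claim that whp every head and tail admit a set $I^*$ of rows and a set $J^*$ of columns, each of size at most $d^{2-c}$, such that for all $i\notin I^*$:

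1. $|a_{ij}-a_{ij'}|\ge\xi^{1/2}$ for distinct $j,j'\notin J^*$;
2. $\|Q^\top x_i\|\le1+\eta$;
3. for every $N$ with $d^\eta\le N\le l-|J^*|$, one of the $N$ columns outside $J^*$ with the largest $a_{ij}$ has $b_{ij}\ge(1-\eta)\sqrt{2\log N}$.

Fix a head and a tail, and reveal the answers in order. Call $j$ *head-bad* if $\|P(v_j-v_{j'})\|<\xi^{1/4}$ for an earlier $j'$. Since $\|P\|\ge d^{-1/2}$, this has conditional probability at most $l\sqrt d\,\xi^{1/4}$.

Put $\omega=d^{-1/8}$. Call $j$ *tail-bad* if $\big|\|Qv_j\|-1\big|>\omega$, or if $|\langle Qv_j,Qv_{j'}\rangle|>\omega$ for an earlier $j'$ that is not tail-bad. By F1 and the Gaussian tail bound, this has conditional probability at most $e^{-cd^{1/4}}$. Let $J^*$ contain both kinds of bad column.

Given $V$, the rows are independent. Property 1, required for all columns that are not head-bad, depends only on the head and fails with probability at most $l^2\xi^{1/4}$. Property 2 fails with probability at most $e^{-c\sqrt d}$.

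For property 3, condition on the projection of $x_i$ onto $\mathcal U$. This fixes the $N$ columns and leaves the law of the $b_{ij}$ unchanged. After normalization, these Gaussian variables have correlations at most $2\omega$. By F4, we may compare them with $\sqrt{2\omega}\,g_0+\sqrt{1-2\omega}\,g_j$, where the $g$'s are independent standard Gaussians. The failure probability is at most
$$\Pr\big[\sqrt{2\omega}\,g_0<-1\big]+\Pr\Big[\max_{j\le N}g_j\le(1-\eta)\sqrt{2\log N}+2\Big]\le e^{-1/(4\omega)}+e^{-N^\eta}.$$
Summed over $N\ge d^\eta$, this is at most $e^{-d^c}$.

Among at most $d^A$ successive events of conditional probability at most $q$, at least $n$ occur with probability at most $(d^Aq)^n$. For the events depending only on the head, a large $B$ gives $q\le d^{-A-1}$. Then $n=\lceil d^{1.8}\rceil$ allows a union bound over heads. For the other events, $q\le e^{-d^{c_1}}$ for a constant $c_1>0$. Then $n=\lceil d^{2-c_1/2}\rceil$ allows a union bound over heads and tails. This proves the claim.

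**(c) A correct memory leaves a witness.** Suppose that $W$ is top-1 correct, and let $\sigma(i)$ maximize row $i$. Let $I$ be the set of rows $i\notin I^*$ with $\sigma(i)\notin J^*$. Since $\sigma$ is injective, $|I|\ge m-2d^{2-c}$. For $i\in I$, let $N_i$ be the rank of $a_{i\sigma(i)}$ among the columns outside $J^*$, with the largest value having rank one.

By property 1, a column ranked above $\sigma(i)$ beats it under $P_W$ by at least $\xi^{1/2}/2$. If $W$ is degenerate, this is impossible, so all $N_i=1$. Otherwise $\sigma(i)$ must beat every such column under $Q_W$.

Put $n_i=\lfloor\log N_i\rfloor$. Set $t_i=\sqrt{2n_i}$ if $i\in I$ and $n_i\ge\eta L$, and $t_i=0$ otherwise. Property 3 shows that $b_{i\sigma(i)}\ge(1-2\eta)t_i$ whenever $t_i>0$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the column space of $\mathrm{diag}(t)X$. Let $V_\sigma^\perp$ be $V_\sigma$ with its rows projected onto $\mathcal V^\perp$. By property 2,
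$$(1-2\eta)\|t\|^2\le\sum_it_ib_{i\sigma(i)}=\big\langle\mathrm{diag}(t)XQ,\ \Pi V_\sigma^\perp\big\rangle\le(1+\eta)\|t\|\,\|\Pi V_\sigma^\perp\|_F.$$
So the *witness* $(\sigma,\text{head},J^*,I,(n_i)_{i\in I})$ satisfies two events:

- $E_1$: for each $i\in I$, at most $e^{n_i+1}$ columns $j\notin J^*$ have $a_{ij}\ge a_{i\sigma(i)}$;
- $E_2$: $\|\Pi V_\sigma^\perp\|_F^2\ge(1-6\eta)\|t\|^2$.

Neither event involves the tail. The number of possible witnesses is at most
$$k^m\exp O\big(d^{7/4}L+d^{2-c}L+m\log L\big)=\exp\big((\theta\alpha+o(1))d^2/2\big).\tag{10}$$

**(d) Each witness is unlikely.** Fix a witness, condition on $X$, and put $y=\|t\|^2/d^2\le\alpha+o(1)$. The events $E_1$ and $E_2$ depend on the projections of the answers onto $\mathcal V$ and $\mathcal V^\perp$, respectively. They are therefore independent.

The $l'\ge l/2$ answers outside the fixed set $J^*$ are exchangeable. In computing $\Pr[E_1]$, we may thus replace $\sigma|_I$ by a uniform injection into them. There are at least $(l'/e)^{|I|}$ injections, and at most $\prod_{i\in I}e^{n_i+1}$ satisfy $E_1$. Since $\sum_{i\in I}n_i\le\|t\|^2/2+\eta Lm$,
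$$\log\Pr[E_1]\le\frac{d^2}2\big(y-\alpha+O(\eta)\big).$$
The left side of $E_2$ is chi-squared with at most $d^2$ degrees of freedom. By F3,
$$\log\Pr[E_2]\le\frac{d^2}2\big(-\varphi(y)+O(\eta)\big).$$
The constants in $O(\eta)$ depend only on $\alpha$. Because $y-\varphi(y)$ is nondecreasing,
$$\Pr[E_1\cap E_2]\le\exp\big(-(\varphi(\alpha)-O(\eta))d^2/2\big).$$
Finally, $\alpha>\alpha_*$ gives $\varphi(\alpha)>\theta\alpha$. For small $\eta$, the union bound over the witnesses counted in (10) tends to zero. ∎

### 3.3 Summary

Table 1 lists the thresholds at zero margin. Wu & Zhou (2017) showed that positive row and column margins optimize the measures in its first two rows. When ties count as errors, the converses and the entries for micro-AUC and one-error follow from the definitions.

**Table 1.** Critical values of $d^2$, up to a factor $1+o(1)$. The first four rows use the assumptions of Section 3.1, and the last uses those of Section 3.2.

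| Criterion | Measures that are optimal | Critical $d^2$ |
|---|---|---|
| Rows | ranking loss, coverage, average precision, instance-AUC | $2\sum_{(i,j)\in\Omega}\log(l/k_i)$ |
| Columns | macro-AUC | $2\sum_{(i,j)\in\Omega}\log(m/k'_j)$ |
| Rows and columns | all of the above | $2\sum_{(i,j)\in\Omega}\log\max\{l/k_i,\ m/k'_j\}$ |
| Whole matrix | micro-AUC | $2\lvert\Omega\rvert\log(ml/\lvert\Omega\rvert)$ |
| Top-1 | one-error | $2m\log l/\alpha_*(\theta)$ |

## 4 Examples

**Regular relations.** If all row sums are equal and all column sums are equal, the first four thresholds coincide. Reverse retrieval and a common threshold then cost nothing to first order. Above the threshold, with $d^2=O(|\Omega|L)$, the best margin at $\|W\|_F=1$ is
$$d/\sqrt{|\Omega|}-\sqrt{2\log(ml/|\Omega|)}+o(\sqrt L)$$
for each of these criteria.

**Irregular relations.** Let $k=n^{\beta+o(1)}$ with $0<\beta<1/2$, and let $Y$ be block diagonal with three parts of $n$ relevant entries each. In the first, each key has $k$ answers of its own. The second is the transpose of the first. The third consists of $k\times k$ all-one blocks. In units of $n\log n$, the critical $d^2$ is $6-4\beta$ for either direction alone, $6-2\beta$ for both directions, and $6$ for a common threshold. Thus there is a range of dimensions in which each direction can be stored, but no single memory stores both.

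**The value of choice.** In the setting of Section 3.2, let $l=mk$. Guessing succeeds with probability $1/m$ for every $k$. The threshold, however, is
$$d^2=\frac{2m\log m}{1+\log\alpha_*(\theta)}.$$
For $k=m$ we have $\theta=1/2$, so $\alpha_*$ is about $5.36$ and the gain over the one-to-one case is about $2.68$. The gain is unbounded as $\theta\to1$.

## 5 Conclusion

We have found sharp capacities of linear associative memory beyond one-to-one relations. Retrieving all correct answers obeys an additive law that covers both directions, global thresholds and margins. Retrieving any one correct answer obeys a different law, in which the freedom to choose among answers increases the capacity.

Three questions remain. Theorems 1 and 2 do not cover degrees of order $d^{1-o(1)}$. Theorems 3 and 4 assume disjoint answer sets of equal size. Finally, Theorem 3 is an existence result, and we do not know whether a polynomial-time algorithm reaches $\alpha_*(\theta)$ when $\theta>0$.
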